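\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\kk}{\mathbf k}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\Large\bf On the most efficient small-amplitude swimmer\\ in a power-law fluid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We maximize the efficiency of a translating swimmer of infinitesimal amplitude over both its shape and its stroke. The fluid is unbounded and inertialess, and obeys a power law with exponent $1<\sigma<3$, $\sigma\ne2$. The efficiency never exceeds an explicit constant $e_\sigma<1$. For $\sigma>2$ a most efficient swimmer exists among all connected compact bodies. For $\sigma<2$ the supremum is exactly $e_\sigma$. It is not attained if $\sigma$ is close to $2$, and for all but countably many $\sigma$ it is not attained with finitely many degrees of freedom.
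\end{abstract}

\section{Introduction}
\subsection{Motivation}
Can a body get anywhere by shivering? Let each point of its surface oscillate about a fixed position. Shrink the amplitude and raise the frequency, so that the speed of the surface, and with it the power spent, stays the same. Ignore inertia. In water the body comes to a halt: in the limit its velocity is a linear function of the surface velocity, whose time average is zero. If the viscosity depends on the shear rate, this function need not be linear, and the body may keep moving. How well can it do, and is there a best shape for the job?

Wolansky [W] studied a mechanical analog of this situation. He considered $N$ masses on a line, with periodic relative positions $y_i(t)$ and a common drift $\dot x$ which minimizes $\sum m_i|\dot y_i+\dot x|^\sigma$. There is no net motion for $\sigma=2$. For other exponents there can be, and its efficiency is unchanged when $y(t)$ is replaced by the shiver $y(jt)/j$. He asked whether a most efficient system exists, or only a sequence of better and better ones. For given masses he proved, using Young measures, that a best stroke exists. Here we ask his question about a body in a fluid, and we let the body vary as well as the stroke.

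In a Newtonian fluid, optimal strokes are known within finite dimensional families of shapes [AGK], [ADL], and the optimal steady slip is known for a given shape [NVG], [BDVZ]. If the shape is free and the surface may treadmill, the efficiency is unbounded [LKGA]. For fluids with shear dependent viscosity there are experiments on reciprocal swimmers [Q], and asymptotic and numerical studies of the efficiency of a sphere [NPP]. We know of no earlier existence theorem, or sharp bound, over all shapes in such a fluid.

\subsection{Objectives and outline of results}
The fluid dissipates energy at the rate $\int|Du|^\sigma$, where $Du$ is the rate of strain. It is shear-thinning for $\sigma<2$ and shear-thickening for $\sigma>2$. We take $1<\sigma<3$, since for $\sigma\ge3$ it costs nothing to tow a body through an unbounded fluid. In section~\ref{model} we define strokes of infinitesimal amplitude whose net effect is a translation. Their efficiency is Lighthill's ratio of the towing power to the mean power spent. For $\sigma\neq2$ we show that it is at most
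\begin{equation}\label{esigma}
e_\sigma:=\max_{x\in\R}\ \frac{|\sinh((\sigma-2)x)|^\sigma}{\cosh x\,\cosh^{\sigma-1}((\sigma-1)x)}\ <1
\end{equation}
for every shape. For example, $e_{3/2}\approx0.281$.

In section~\ref{swim} we show that both of Wolansky's alternatives occur. For $2<\sigma<3$ there is a best swimmer among all connected compact bodies, with no regularity or volume constraint. For $1<\sigma<2$ the supremum is $e_\sigma$. It is approached by necklaces of distant balls, which behave like the point masses of [W]. We prove that it is not attained when $\sigma$ is close to $2$, and give partial results for the remaining exponents. The reason for the threshold is that a thin thread is felt by the fluid when $\sigma>2$, while for $\sigma<2$ it can connect distant parts at no cost.

Several ingredients come from elsewhere. The number $e_\sigma^{1/\sigma}$ is the best constant in Cox's inequality [C] between the mean and the $L^\sigma$ center of a random variable, and Lemma~\ref{bound} is a variant of that inequality. Connectedness was used as a source of compactness by \v Sver\'ak [S] in the plane, and by Bucur and Trebeschi [BT] for scalar equations of $p$-Laplace type in $\R^d$ with $p>d-1$. Incompressibility adds a density question which goes back to Heywood [He]; Lemma~\ref{dense} covers the case we need. To see that the best swimmer moves at all we use the antilocality of Riesz potentials [R]. A related rectification effect for $p$-harmonic functions was found by Wolff [Wf].

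\section{Description of the model}\label{model}
Let $1<\sigma<3$, $\sigma'=\sigma/(\sigma-1)$ and $\sigma^*=3\sigma/(3-\sigma)$. For a number, vector or matrix $P$ put $\phi(P)=|P|^{\sigma-2}P$, with the Euclidean norm. We write $Du$ for the symmetric part of $\nabla u$, $B_R$ for the open ball of radius $R$ about $0$, and $B$ for the closed unit ball. The fluid satisfies
\begin{equation}\label{stokes}
\dv\phi(Du)=\nabla\pi,\qquad \dv u=0 .
\end{equation}

A {\it body} is a nonempty compact set $K\subset\R^3$ whose complement $\Omega$ is connected. Let $\F(K)$ be the space of divergence free $u\in W^{1,\sigma}_{loc}(\Omega)$ which belong to $L^{\sigma^*}$ outside some ball and have finite dissipation
$$\E(u):=\int_\Omega|Du|^\sigma .$$
Let $X$ be the same space with $\R^3$ in place of $\Omega$. A {\it test field} is a divergence free field in $C_c^\infty(\R^3)$.

We use two standard tools, whose constants are locally bounded in $\sigma$. The first is the Korn--Sobolev inequality
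\begin{equation}\label{korn}
\|u\|_{L^{\sigma^*}(G)}+\|\nabla u\|_{L^\sigma(G)}\le C_G\|Du\|_{L^\sigma(G)} .
\end{equation}
It holds for $u\in X$ with $G=\R^3$, and for $u\in\F(K)$ with $G$ a smooth exterior domain such that $\ov G\subset\Omega$. Thus $X$ and $\F(K)$ are separable, uniformly convex Banach spaces with the norm $\|Du\|_\sigma$. The second is Bogovskii's theorem [G, III.3]: on a ball, or on an annulus $A_R=\{R<|x|<2R\}$, every $f\in L^\sigma$ of zero mean is the divergence of some $z\in W_0^{1,\sigma}$ with $\|\nabla z\|_\sigma\le C\|f\|_\sigma$, where $C$ does not depend on the radius. It allows us to cut off fields of $X$ at infinity, so test fields are dense in $X$.

For a rigid velocity field $\xi(x)=U+\gamma\times x$, let $V_\xi=V_\xi(K)$ be the closure in $X$ of the test fields which equal $\xi$ near $K$. It contains every field of $X$ which equals $\xi$ near $K$. If $K$ is a ball, equality on $K$ is enough, by dilation. Let $\Psi\xi$ be a test field, linear in $\xi$, which equals $\xi$ on a large ball. Then $V_\xi=\Psi\xi+V_0$, so $V:=\bigcup_\xi V_\xi$ is a closed subspace and $\dim V/V_0\le6$. Fields of $V$ have no strain on $K$, so $V$ is also a subspace of $\F(K)$, with the same norm. The power needed to tow $K$ at velocity $U$ is
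$$T_K(U):=\min_{v\in V_U}\E(v).$$

\begin{definition}
A flow $u\in\F(K)$ is {\em free} if $\int_\Omega\phi(Du):D\psi=0$ for all $\psi\in V$.
\end{definition}

This means that $u$ solves (\ref{stokes}) and exerts no net force or torque on the body. Equivalently, $u$ minimizes $\E$ on $u+V$, which is the minimum principle of [W]. Each class $w+V$ therefore contains exactly one free flow, denoted by $\Pi w$. Multiples of free flows are free. A flow which is free for $K$ is free for every larger body.

Suppose for a moment that $K$ is smooth and that its surface is displaced by $y(\cdot,jt)/j$, where $y$ has period $1$ and $j$ is large. As usual for small amplitudes [L], we impose the surface velocity on the undisplaced surface, and we keep only the leading order. After rescaling time, $u(t)$ is the free flow with boundary values $\dot y(t)+\xi(t)$, where $\xi(t)$ is the rigid velocity of the body. The mean of $\dot y$ is zero, so the mean of $u$ is rigid on $\partial K$. We take this as the definition of the model.

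\begin{definition}
A {\em stroke} of $K$ is a pair $(u,U)$, with $u\in L^\sigma(0,1;\F(K))$ and $U\in\R^3$, such that $u(t)$ is free for a.e.\ $t$ and $\ov u:=\int_0^1u(t)\,dt\in V_U$. Its {\em efficiency} is
$$e(u,U):=\frac{T_K(U)}{\int_0^1\E(u(t))\,dt},$$
or $0$ if $u=0$. Let $\ov e(K)$ be the supremum over all strokes. Following {\rm[W]}, we call $K$ {\em mobilized} if $\ov e(K)>0$. A stroke has {\em finitely many degrees of freedom} if $u(t)\in H+V$ for a.e.\ $t$, where $H$ is finite dimensional.
\end{definition}

The efficiency does not change if the stroke is multiplied by a nonzero constant, or if the body and the stroke are translated or dilated. If $\sigma=2$ no body is mobilized, because $\ov u$ is then free and lies in $V$, so it vanishes. {\it From now on $\sigma\ne2$.}

Jensen's inequality gives $e\le1$. The balance of forces gives more.

\begin{lemma}\label{bound}
We have $0<e_\sigma<1$, and every stroke of every body satisfies
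\begin{equation}\label{chain}
T_K(U)\le\E(\ov u)\le e_\sigma\int_0^1\E(u(t))\,dt .
\end{equation}
There are $a,b>0$ and $m\ne0$, depending only on $\sigma$, such that equality on the right implies $m\,Du(t)\in\{a\,D\ov u,\,-b\,D\ov u\}$ a.e.\ in $\Omega$, for a.e.\ $t$.
\end{lemma}

\begin{proof}
Let $\epsilon=\sgn(\sigma-2)$ and $h(w)=|w|^\sigma-\epsilon\phi(w)$ for $w\in\R$. For $w\ne0$,
$$h''(w)=(\sigma-1)|w|^{\sigma-3}\big(\sigma|w|-|\sigma-2|\sgn w\big).$$
So $h$ is strictly concave on $[0,|\sigma-2|/\sigma]$ and strictly convex on each of the two remaining half lines. It is superlinear and not convex, so some affine minorant $\alpha_0+\alpha_1w$ touches it at two points. There is exactly one such point in each half line, and no other. No line through the origin lies below $h$, so these points are $a$ and $-b$ with $a,b>0$. Also $a\ne b$, since $h'(a)\ne h'(-a)$.

Define $p\in(0,1)$, $m$ and $M$ by
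\begin{equation}\label{pm}
pa^{\sigma-1}=(1-p)b^{\sigma-1},\quad m=pa-(1-p)b,\quad M=pa^\sigma+(1-p)b^\sigma .
\end{equation}
Then $m\ne0$ because $a\ne b$, and $M=ph(a)+(1-p)h(-b)=\alpha_0+\alpha_1m$.

Taking $w=P/Q$ we find, for real $P$ and $Q$,
\begin{equation}\label{point}
|P|^\sigma-\epsilon\,\phi(P)\cdot Q\ \ge\ \alpha_0|Q|^\sigma+\alpha_1\phi(Q)\cdot P ,
\end{equation}
with equality only if $P\in\{aQ,-bQ\}$. The same holds for matrices. To see this, apply the scalar inequality to $n\cdot P$ and $n\cdot Q$ and average over unit matrices $n$. The average of $|n\cdot P|^\sigma$ is $c|P|^\sigma$, and by differentiation that of $\phi(n\cdot P)\,n\cdot Q$ is $c\,\phi(P)\cdot Q$. In case of equality every $n$ is orthogonal to $P-aQ$ or to $P+bQ$, so one of these vanishes.

Put $P=Du(t)$ and $Q=D\ov u/m$, and integrate over $\Omega\times(0,1)$. The term with $\epsilon$ drops out, since $u(t)$ is free and $\ov u\in V$. The time average of $P$ is $mQ$. We obtain
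$$\int_0^1\E(u(t))\,dt\ge M|m|^{-\sigma}\E(\ov u),$$
together with the statement about equality.

It remains to identify $|m|^\sigma/M$. For a two-valued random variable $W$ with $\langle\phi(W)\rangle=0$, the same calculation gives $|\langle W\rangle|^\sigma/\langle|W|^\sigma\rangle\le|m|^\sigma/M$, with equality for the values $a,-b$. If the values are $\exp(x)$ and $-\exp(-x)$, this ratio is the quotient in (\ref{esigma}). Hence $|m|^\sigma/M=e_\sigma$. It is less than $1$ by strict convexity.
\end{proof}

Two questions remain.
\begin{description}
\item{i)} Can the efficiency of a connected body come close to $e_\sigma$?
\item{ii)} Is there a most efficient connected body?
\end{description}

\section{Optimal swimmers}\label{swim}
\subsection{Main result}
\begin{theorem}\label{main}
Let $1<\sigma<3$, $\sigma\ne2$.
\begin{description}
\item{\rm(i)} Every mobilized body $K$ has a stroke of efficiency $\ov e(K)$, and $\ov e(K)\le e_\sigma$.
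\item{\rm(ii)} If $\sigma>2$, there is a mobilized connected body $K_*$ such that $\ov e(K)\le\ov e(K_*)$ for every connected body $K$.
\item{\rm(iii)} If $\sigma<2$, there are smooth bodies of revolution $K_j$, diffeomorphic to a ball, with $\ov e(K_j)\to e_\sigma$.
\end{description}
\end{theorem}

\begin{theorem}\label{strict}
Let $1<\sigma<3$, $\sigma\ne2$.
\begin{description}
\item{\rm(a)} There is an absolute constant $\delta_0>0$ such that, if $|\sigma-2|<\delta_0$, then $\ov e(K)<e_\sigma$ for every body $K$.
\item{\rm(b)} For $\sigma$ outside a countable set, no body has a stroke of efficiency $e_\sigma$ with finitely many degrees of freedom.
\item{\rm(c)} If $\ov e(K)=e_\sigma$, then (\ref{stokes}) has a nonzero solution in $\F(K)$ whose strain vanishes on a subset of $\Omega$ of positive measure.
\end{description}
\end{theorem}

\begin{corollary}
For $0<|\sigma-2|<\delta_0$, a most efficient connected swimmer exists if and only if the fluid is shear-thickening.
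\end{corollary}

\noindent{\bf Remark:} We do not prove the corollary for all $\sigma<2$. By (c) it would follow from unique continuation for (\ref{stokes}) from sets of positive measure. As far as we know, unique continuation in three dimensions is open even for the $p$-Laplace equation; see [M]. We make no claim about the regularity of $K_*$.

\medskip
A maximizing sequence may oscillate in time, and its surface velocities may oscillate in space. We deal with both in section~\ref{relax}. The bodies may also degenerate, and this is the subject of section~\ref{conn}. In section~\ref{mob} we show that the maximum in (ii) is positive.

\subsection{Relaxation}\label{relax}
As in [W], we pass to the limit in the distribution of the values of a stroke, and then turn the limiting distribution back into a stroke. Here these distributions are measures on a space of flows.

\begin{lemma}\label{young}
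Let $K_j,K$ be bodies such that each neighborhood of $K$ contains $K_j$ for large $j$. Let $(u_j,U_j)$ be strokes of $K_j$ with $U_j\to U$ and $e(u_j,U_j)\to e^*>0$. Then, along a subsequence, $\ov u_j\rightharpoonup v$ in $X$, and there is $u\in L^\sigma(0,1;\F(K))$, free for a.e.\ $t$, with
$$\ov u=v\ \text{ on }\Omega,\qquad T_K(U)\ge e^*\int_0^1\E(u(t))\,dt .$$
\end{lemma}

\begin{proof}
If a test field $\psi$ equals $U$ near $K$, then $\psi+\Psi(U_j-U)\in V_{U_j}(K_j)$ for large $j$. Hence
\begin{equation}\label{usc}
\limsup T_{K_j}(U_j)\le T_K(U).
\end{equation}
It follows that $\int_0^1\E(u_j)\,dt$ is bounded. By (\ref{chain}) the fields $\ov u_j$ are bounded in $X$, and we may assume $\ov u_j\rightharpoonup v$.

Exhaust $\Omega$ by an increasing sequence of smooth exterior domains $G_i$ with $\ov G_i\subset\Omega$. Choose $i(j)\to\infty$ so that $\ov G_{i(j)}$ misses $K_j$. Setting $u_j(t)=0$ outside $G_{i(j)}$, we regard it as a point of the Polish space $Y=L^1_{loc}(\Omega)$. Let $\nu_j$ be the law of $t\mapsto(u_j(t),\E(u_j(t)))$ in $Y\times[0,\infty)$, where the dissipation is that of the original flow. By (\ref{korn}) and Rellich's theorem, the truncated flows with dissipation below a given bound, for all $j$ together, form a relatively compact subset of $Y$. So $\{\nu_j\}$ is tight, by Chebyshev's inequality.

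By the theorems of Prokhorov and Skorokhod there are, along a subsequence, maps $(w_j,d_j)$ on $(0,1)$ with laws $\nu_j$ which converge a.e.\ to a limit $(u,d)$. For a.e.\ $t$, each $w_j(t)$ is the truncation of a free flow of $K_j$ with dissipation $d_j(t)$.

Fix such a $t$. By (\ref{korn}), $w_j\rightharpoonup u$ in $W^{1,\sigma}$ on relatively compact open subsets of $\Omega$, $u\in\F(K)$ and $\E(u)\le d$. We claim that $u$ is free. Let $B'\Subset\Omega$ be a ball and $0\le\chi\in C_c^\infty(B')$. Let $z_j\in W_0^{1,\sigma}(B')$ be the Bogovskii solution of $\dv z_j=\nabla\chi\cdot(w_j-u)$, so that $z_j\to0$ strongly. For large $j$ the field $\chi(w_j-u)-z_j$ is in $V_0(K_j)$. Testing with it, and using the weak convergence, we get
$$\int\chi\,\big(\phi(Dw_j)-\phi(Du)\big):(Dw_j-Du)\to0 .$$
By strict monotonicity $Dw_j\to Du$ locally in measure. Hence $\phi(Dw_j)\rightharpoonup\phi(Du)$ locally in $L^{\sigma'}$. A test field which is rigid near $K$ is rigid near $K_j$ for large $j$, and its strain has compact support in $\Omega$. The claim follows.

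The map $t\mapsto u(t)$ is measurable into $\F(K)$, since this separable Banach space is continuously embedded in $Y$. By Fatou's lemma $\int\E(u)\,dt\le\liminf\int\E(u_j)\,dt$. With (\ref{usc}) this gives the asserted inequality. Finally, $w_j$ and $u_j$ have the same mean on $B'$, and $w_j$ is bounded in $L^\sigma(0,1;L^1(B'))$. Since $\sigma>1$, Vitali's theorem gives $\ov u=v$ on $B'$.
\end{proof}

\subsection{Limits of connected bodies}\label{conn}
The pair $(u,U)$ of Lemma~\ref{young} is a stroke only if the boundary condition $\ov u\in V_U(K)$ survives in the limit. Connectedness ensures this when $\sigma>2$. The first step is a known case of Hardy's inequality [Le], [Ha]. We include the short proof.

\begin{lemma}\label{hardy}
Let $2<\sigma<3$, let $K$ be a connected body of diameter $1$, and let $d=\dist(\cdot,K)$. Then every $v\in V_U(K)$ satisfies
$$\int_{0<d<1/2}\frac{|v-U|^\sigma}{d^\sigma}\le C_\sigma\,\E(v).$$
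\end{lemma}

\begin{proof}
We may assume that $f=v-U$ is smooth and vanishes on $K$. Fix $2<q<\sigma$. Let $0<d=d(x)<1/2$, and let $y\in K$ be nearest to $x$. Since $K$ is connected, it meets every sphere $S$ about $y$ of radius $s<d$. Morrey's inequality on this two dimensional sphere gives
$$\sup_S|f|^q\le Cs^{q-2}\int_S|\nabla f|^q .$$
Integrate over $d/2<s<d$. The resulting shell lies within distance $2d$ of $x$. So the mean of $f$ over the shell is bounded by $Cd\,(\mathcal M|\nabla f|^q)^{1/q}(x)$, where $\mathcal M$ is the maximal operator. This mean differs from $f(x)$ by at most $Cd\,\mathcal M|\nabla f|(x)$. Thus $|f|/d\le C(\mathcal M|\nabla f|^q)^{1/q}$. Now use the boundedness of $\mathcal M$ on $L^{\sigma/q}$, and (\ref{korn}).
\end{proof}

\begin{lemma}\label{dense}
Let $K$ be a body and $d=\dist(\cdot,K)$. If $v\in X$ and $(v-U)/d\in L^\sigma(\{0<d<1/2\})$, then the restriction of $v$ to $\Omega$ belongs to $V_U(K)$.
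\end{lemma}

\begin{proof}
Let $w=v-\Psi U$. After a cutoff at infinity we may assume that $w$ is supported in a ball $B_R\supset K$. Put $O=\Omega\cap B_{2R}$ and $\delta=\dist(\cdot,\partial O)$, so that $w/\delta\in L^\sigma(O)$. Let $0\le\chi_\eta\le1$ be a Lipschitz function which is $0$ for $\delta<\eta$ and $1$ for $\delta>2\eta$, with $|\nabla\chi_\eta|\le2/\delta$. As $\eta\to0$,
\begin{equation}\label{cut}
w\otimes\nabla\chi_\eta\to0\quad\text{and}\quad(1-\chi_\eta)w/\delta\to0\quad\text{in }L^\sigma(O).
\end{equation}
In particular $\chi_\eta w\to w$ in $W_0^{1,\sigma}(O)$.

We must show that $w$ is a limit of test fields supported in $O$. Let $\ell(\psi)=\int_OF:\nabla\psi$, with $F\in L^{\sigma'}(O)$, vanish on all such fields. By the Hahn--Banach theorem it suffices to prove that $\ell(w)=0$.

By de Rham's theorem there is a pressure $\pi$ with $\ell(\psi)=\int\pi\dv\psi$ for all $\psi\in C_c^\infty(O)$. By Bogovskii's theorem and duality, on each ball $B'\Subset O$,
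$$\|\pi-\pi_{B'}\|_{L^{\sigma'}(B')}\le C\|F\|_{L^{\sigma'}(B')},$$
where $\pi_{B'}$ is the mean. Take a Whitney cover of $O$ by balls $B^i$ with centers $x_i$ and radii $\delta(x_i)/10$, such that the balls $5B^i$ have bounded overlap. Take a subordinate smooth partition of unity with $|\nabla\varphi_i|\le C/\delta$, and let $\tilde\pi=\sum\varphi_i\pi_{B^i}$. Every ball of the cover which meets $B^i$ lies in $5B^i$. Applying the last estimate on $5B^i$ and summing, we get
$$\|\pi-\tilde\pi\|_{\sigma'}+\|\delta\nabla\tilde\pi\|_{\sigma'}\le C\|F\|_{\sigma'} .$$

For compactly supported $\psi$ we have $\ell(\psi)=\int(\pi-\tilde\pi)\dv\psi-\int\psi\cdot\nabla\tilde\pi$. Taking $\psi=\chi_\eta w$ and using (\ref{cut}),
$$\ell(w)=-\int_Ow\cdot\nabla\tilde\pi ,$$
and the integral converges absolutely. Let $\pi_N=\max(-N,\min(\tilde\pi,N))$. Since $\pi_N$ is bounded and $\dv w=0$, (\ref{cut}) gives
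$$\int_Ow\cdot\nabla\pi_N=\lim_{\eta\to0}\int_O\chi_\eta w\cdot\nabla\pi_N=-\lim_{\eta\to0}\int_O\pi_N\,w\cdot\nabla\chi_\eta=0 .$$
Let $N\to\infty$. By dominated convergence $\ell(w)=0$.
\end{proof}

\subsection{Mobility}\label{mob}
In this subsection $2<\sigma<3$. We construct a free flow whose rate of decay is not the Newtonian one, and then build a stroke from copies of it.

For a unit vector $\kk$, let $\rho=|x|$, let $\theta$ be the angle between $x$ and $\kk$, and let $r=\rho\sin\theta$. Put
$$\beta_-=\frac{2\sigma}{2\sigma-3},\qquad\beta_+=\frac{\sigma+2}{\sigma-1},\qquad\text{so that}\quad2<\beta_-<\beta_+<4 .$$

\begin{lemma}\label{dipole}
There is a field $u^{\kk}=\omega(\rho,\theta)\,\kk\times x$ in $X$, free for the unit ball $B$, with
$$\rho^{-\beta_+}\le\omega/\cos\theta\le\rho^{-\beta_-}\quad\text{a.e.\ in }\{\rho>1\}.$$
\end{lemma}

\begin{proof}
For $\beta=\beta_\pm$ let $\omega_\beta=\rho^{-\beta}\cos\theta$ outside $B$ and $\omega_\beta=\rho\cos\theta$ in $B$. Then $\omega_\beta\,\kk\times x\in X$. Let $u^\kk=\omega_{\beta_-}\kk\times x+\psi$, where $\psi\in V(B)$ is chosen to make $u^\kk$ free. By uniqueness, $\psi$ is invariant under $\psi\mapsto(\det A)A\psi(A^{-1}x)$ for all orthogonal $A$ with $A\kk=\pm\kk$. The invariant fields have the form $f\,\kk\times x$, with $f$ axisymmetric and odd in $\kk\cdot x$. No nonzero rigid field has this form. So $u^\kk=\omega\,\kk\times x$, with $\omega$ odd and $\omega=\omega_\beta$ on $B$.

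For axisymmetric $f$ we have $|D(f\,\kk\times x)|=r|\nabla f|/\sqrt2$, while $|\nabla(f\,\kk\times x)|$ is comparable to $|f|+r|\nabla f|$. Let $\zeta=(\omega-\omega_{\beta_-})^+$ where $\cos\theta>0$, and $\zeta=0$ elsewhere. Then $\zeta\in L^\sigma$ and $\zeta\,\kk\times x\in V_0(B)$. Therefore
$$\int r^\sigma\phi(\nabla\omega)\cdot\nabla\zeta=0 .$$
For $\rho>1$ a direct calculation gives
$$\dv\big(r^\sigma\phi(\nabla\omega_\beta)\big)=(\beta+1)\,r^\sigma|\nabla\omega_\beta|^{\sigma-2}\,\frac{\omega_\beta}{\rho^2}\,\big[\beta-4+(\sigma-2)(\beta-1)(1+q)\big],$$
where $q=\sin^2\theta/(\beta^2\cos^2\theta+\sin^2\theta)\in[0,1]$. The bracket is $\le0$ for $\beta=\beta_-$ and $\ge0$ for $\beta=\beta_+$.

Integrate by parts against $\zeta$, using cutoffs $\chi$ at the axis and at infinity with $r|\nabla\chi|\le C$. The errors are bounded by tails of the integrable function $(r|\nabla\omega_{\beta_-}|)^{\sigma-1}\zeta$. We obtain $\int r^\sigma\phi(\nabla\omega_{\beta_-})\cdot\nabla\zeta\ge0$. Subtracting and using the strict monotonicity of $\phi$, we find $\zeta=0$. The lower bound follows in the same way from $(\omega_{\beta_+}-\omega)^+$.
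\end{proof}

\begin{lemma}\label{mobile}
If $2<\sigma<3$, every body with nonempty interior is mobilized.
\end{lemma}

\begin{proof}
We may assume that $B_4\subset K\subset B_R$. Let $\mathcal S$ be the set of fields of $X$ which are free for $K$, and let $U\ne0$.

{\it Step 1: $U$ lies in the closed linear span of $\mathcal S$ in $W^{1,\sigma}(B_R)$.} Let $\ell$ be a bounded functional on this space which vanishes on $\mathcal S$. We must show that $\ell(U)=0$. If a field is free for $\ov B_3$, its translates by less than $1$ belong to $\mathcal S$. After mollification, $\ell$ is therefore a smooth, compactly supported vector field, orthogonal to all fields of $X$ which are free for $\ov B_3$. These include the test fields supported in $B_3$, so $\ell$ is a gradient in $B_3$. Subtracting the gradient of a function in $C_c^\infty(B_3)$, we may assume that $\ell=0$ in $B_2$. Neither operation changes $\ell(U)$.

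For $\rho>1$ let
$$g(\rho)=\int_0^\pi\omega(\rho,\theta)\cos\theta\sin^3\theta\,d\theta ,$$
and let $g=0$ on $(0,1]$. With $\hat y=y/|y|$, and $\omega$ regarded as a function of $c=\cos\theta$, we have $u^{\kk'}(y)=\nabla H\times y$, where $H=|y|\int_0^{\kk'\cdot\hat y}\omega\,dc$. Multiply by $3(\kk\cdot\kk')^2-1$ and integrate over unit vectors $\kk'$. By the Funk--Hecke formula and an integration by parts in $c$, the result for $|y|>1$ is a nonzero constant times $g(|y|)\,(\kk\cdot\hat y)\,\kk\times y$.

Fix $\kk$ and $|x|<1$, and put
$$\mu(\rho)=\int_{|y|=\rho}\ell(x+y)\cdot(\kk\cdot\hat y)\,\kk\times y\ dS(y).$$
This function has compact support in $[1,\infty)$. For $\lambda<1$ the fields $u^{\kk'}((\cdot-x)/\lambda)$ are free for $\ov B_3$. Hence the bounded function
$$I(\lambda):=\int g(\rho/\lambda)\mu(\rho)\,d\rho$$
vanishes for $\lambda<1$. It also vanishes for large $\lambda$, so its Mellin transform is entire. For ${\rm Re}\,s<\beta_-$ this transform is
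$$\int_0^\infty I(\lambda)\lambda^{-s-1}d\lambda=\hat g(s)\,Z(x,s),$$
where $\hat g(s)=\int_1^\infty g(t)t^{s-1}dt$ and $Z(x,s)=\int\mu(\rho)\rho^{-s}d\rho$.

By Lemma~\ref{dipole}, $g\ge0$, and the abscissa of convergence $\beta$ of $\hat g$ lies in $[\beta_-,\beta_+]$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its real abscissa of convergence [Wi, II.5]. So $\hat g$ is singular at $\beta$, and the entire function $Z(x,\cdot)$ must vanish there. This holds for all $|x|<1$.

The field $P(y)=(\kk\cdot y)\,\kk\times y$ is a harmonic polynomial of degree $2$, and $Z(x,s)=\int\ell(x+y)\cdot|y|^{-s-1}P(y)\,dy$. Therefore
$$\Delta_xZ(x,s)=(s+1)(s-4)\,Z(x,s+2).$$
Since $2<\beta<4$, it follows that $Z(x,\beta+2j)=0$ for all integers $j\ge0$. By the Weierstrass approximation theorem $\mu\equiv0$. In particular $\ell(x+\cdot)$ is orthogonal to
$$\exp(-|y|^2)P(y)=-\tfrac14\,\partial_\kk\curl\big(\exp(-|y|^2)\kk\big).$$
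Thus $\Gamma=\exp(-|\cdot|^2)*\curl\ell$ satisfies $\kk\cdot\partial_\kk\Gamma=0$ in $B_1$ for all $\kk$, that is, $D\Gamma=0$ there. The field $\Gamma$ is real analytic and decays at infinity, so $\Gamma=0$. Hence $\curl\ell=0$, and $\int\ell=\frac12\int x\times\curl\ell=0$.

{\it Step 2.} Let $\Xi$ be the linear space of rigid fields $\xi$ for which $V_\xi$ contains a finite sum of free flows. Given $\eta>0$, Step 1 provides a finite sum $w$ of fields of $\mathcal S$ with $\|U-w\|_{W^{1,\sigma}(B_R)}<\eta$. By Sobolev extension and Bogovskii's theorem, $U-w$ extends from $B_R$ to a field $z\in X$ of norm at most $C\eta$. Then $w+z\in V_U$. Also $\Pi z-z\in V_\xi$ for some $\xi$, and its norm is at most twice that of $z$. Since $K$ has interior, $|\xi|\le C\eta$ by (\ref{korn}). Now $w+\Pi z\in V_{U+\xi}$, so $U+\xi\in\Xi$. As $\Xi$ is finite dimensional, $U\in\Xi$.

So there are free flows with $u_1+\dots+u_N\in V_U$. The stroke which takes each value $Nu_i$ for a time $1/N$ has positive efficiency, because $T_K(U)>0$ by (\ref{korn}).
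\end{proof}

\subsection{Proof of Theorem~\ref{main}}
{\bf (i)} The bound is Lemma~\ref{bound}. The function $T_K^{1/\sigma}$ is a seminorm on $\R^3$, and $V_U$ does not change when an element of its kernel is added to $U$. So in a maximizing sequence $(u_j,U_j)$ we may take the $U_j$ to be unit vectors orthogonal to this kernel, with $U_j\to U$. Then $T_K(U)>0$. Apply Lemma~\ref{young} with $K_j=K$. Since $\ov u_j-\Psi U_j\in V_0$ and $V_0$ is weakly closed, $v\in V_U$. So $(u,U)$ is a nonzero stroke, of efficiency at least $\ov e(K)$.

\medskip\noindent
{\bf (ii)} Let $e^*$ be the supremum of $\ov e$ over connected bodies. It is positive by Lemma~\ref{mobile}. Take connected bodies $K_j$ and strokes of positive efficiency with $e(u_j,U_j)\to e^*$. A single point has $T_K=0$, by scaling. We may therefore assume that $K_j$ has diameter $1$ and contains $0$, and that $|U_j|=1$. Along a subsequence $U_j\to U$, and $K_j$ converges in the Hausdorff metric to a connected compact set of diameter $1$. Let $\Omega$ be the unbounded component of the complement of this set. Then $K_*=\R^3\setminus\Omega$ is a connected body of diameter $1$, and $\dist(\cdot,K_j)\to d=\dist(\cdot,K_*)$ on $\Omega$.

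Let $u$ and $v$ be given by Lemma~\ref{young}. We may assume that $\ov u_j\to v$ a.e. Lemma~\ref{hardy} for $K_j$, with Fatou's lemma, gives $(v-U)/d\in L^\sigma(\{0<d<1/2\})$. By Lemma~\ref{dense}, $\ov u\in V_U(K_*)$, so $(u,U)$ is a stroke of $K_*$. Lemma~\ref{hardy} for $K_*$ shows that $0\notin V_U(K_*)$. Hence $u\ne0$ and $e(u,U)\ge e^*$.

\medskip\noindent
{\bf (iii)} Let $\eta>0$. Replace $p$ in (\ref{pm}) by a nearby rational number, adjust $a/b$ accordingly, and rescale. This gives numbers $W_1,\dots,W_N$, indexed modulo $N$, with
$$\sum\phi(W_i)=0,\qquad\sum W_i=N,\qquad N\Big/\sum|W_i|^\sigma>e_\sigma-\eta .$$
Fix a unit vector $\kk$. Call a field {\it symmetric} if it is invariant under the orthogonal maps which fix $\kk$. Let $c=T_B(\kk)>0$. Choose test fields $\psi_j$, equal to $\kk$ near $B$, with $\E(\psi_j)\to c$. By averaging we may take them to be symmetric. Choose $L_j\to\infty$ so that $\psi_j$ is supported in $B_{L_j/2}$. The {\it beads} are the closed unit balls centered at $x_i=iL_j\kk$, $1\le i\le N$. Put $f_j=\sum_i\psi_j(\cdot-x_i)$.

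We first join the beads. Split $x=x_\parallel+x_\perp$ along and across the axis, let $r=|x_\perp|$, and let
$$h(x)=\int_0^1\kk\cdot(\kk-f_j)(x_\parallel+tx_\perp)\,t\,dt .$$
Since $\kk-f_j$ is symmetric and divergence free, it equals $\curl(h\,\kk\times x)$. The smooth function $h$ vanishes near the beads. Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $\delta$ define
$$z_j=\curl\big(\chi(r/\delta)\,h\,\kk\times x\big)\quad\text{for }L_j\le\kk\cdot x\le NL_j,$$
and $z_j=0$ elsewhere. This is a symmetric test field which vanishes near the beads. We have $|\nabla z_j|\le C_j/\delta$, so $\int|Dz_j|^\sigma\le C_j\delta^{2-\sigma}$. Since $\sigma<2$, we can make this less than $1/j$. Now $f_j+z_j=\kk$ in an open set containing the beads and the segment $[x_1,x_N]$. Inside this set choose a smooth body of revolution $K_j$, diffeomorphic to a ball, which contains the beads.

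For $1\le l\le N$ let
$$w_{j,l}=\sum_iW_{i+l}\,\psi_j(\cdot-x_i)+z_j ,$$
and let $u_{j,l}\in w_{j,l}+V(K_j)$ be the free flow, regarded as a field of $X$. By symmetry $u_{j,l}-w_{j,l}\in V_{\lambda_{j,l}\kk}$ for some number $\lambda_{j,l}$. The average of $w_{j,l}$ over $l$ is $f_j+z_j$. So, using each $u_{j,l}$ for a time $1/N$, we get a stroke of $K_j$ with velocity $(1+\frac1N\sum_l\lambda_{j,l})\kk$. By minimality,
\begin{equation}\label{upper}
\limsup_j\int_{\R^3}|Du_{j,l}|^\sigma\le\lim_j\int_{\R^3}|Dw_{j,l}|^\sigma=c\sum|W_i|^\sigma .
\end{equation}

We also have a lower bound. Suppose that $v_j$ is bounded in $X$ and equals $c_{i,j}\kk$ on the $i$th bead, with $c_{i,j}\to c_i$. Then
\begin{equation}\label{lower}
\liminf_j\int_{\R^3}|Dv_j|^\sigma\ge c\sum|c_i|^\sigma .
\end{equation}
Indeed, any weak limit of $v_j(\cdot+x_i)$ lies in $V_{c_i\kk}(B)$. The balls of a fixed radius $R$ about the $x_i$ are disjoint for large $j$. Use lower semicontinuity on each of them and let $R\to\infty$.

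On the $i$th bead $u_{j,l}=(W_{i+l}+\lambda_{j,l})\kk$. By (\ref{upper}) and (\ref{korn}) the numbers $\lambda_{j,l}$ are bounded. By (\ref{upper}) and (\ref{lower}), any limit point $\lambda$ satisfies $\sum|W_i+\lambda|^\sigma\le\sum|W_i|^\sigma$. The left side is strictly convex in $\lambda$, and its derivative at $0$ is $\sigma\sum\phi(W_i)=0$. So $\lambda=0$. Applied to the towing flows, (\ref{lower}) also gives $\liminf T_{K_j}(\kk)\ge Nc$. Therefore
$$\liminf_j\ov e(K_j)\ge N\Big/\sum|W_i|^\sigma>e_\sigma-\eta .$$
Since $\eta$ was arbitrary, (iii) follows. \qed

\subsection{Proof of Theorem~\ref{strict}}
For part (a) we need a decay estimate for free flows.

\begin{lemma}\label{decay}
There is $\delta_0\in(0,1/4)$ such that, if $|\sigma-2|<\delta_0$, every free flow of every body satisfies $E(R):=\int_{|x|>R}|Du|^\sigma=O(R^{-2})$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By scaling and iteration, it suffices to find $\Theta>1$ and $\delta_0$ such that $E(\Theta)\le\Theta^{-2}E(1)$ for all free flows of $B$. Below, $|\sigma-2|\le1/4$ and all constants are absolute.

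Let $R\ge4$, and let $u_0$ be the multiple of $x/|x|^3$ with the same flux as $u$. Computing the flux in $A_R$, we find
$$\|Du_0\|_{L^\sigma(|x|>R)}+R^{-1}\|u_0\|_{L^\sigma(A_R)}\le CR^{-1}\|u\|_{L^\sigma(A_R)} .$$
Let $\chi$ be a cutoff, equal to $0$ on $B_R$ and to $1$ outside $B_{2R}$. After a Bogovskii correction in $A_R$, the field $\chi(u-u_0)$ lies in $V_0(B)$. Testing with it gives
\begin{equation}\label{cacc}
E(2R)\le C\,E(R)^{1/\sigma'}R^{-1}\|u\|_{L^\sigma(A_R)} .
\end{equation}

Consider exponents $\sigma_j\to2$ and corresponding free flows $u_j$ with $E_j(1)=1$. By (\ref{korn}), a subsequence converges on $G=\{|x|>2\}$, weakly in $W^{1,7/4}_{loc}$ and strongly in $L^3_{loc}$, to a field $u$ with $\|u\|_{L^6(G)}+\|\nabla u\|_{L^2(G)}\le C$. The difference $|Du_j|^{\sigma_j-2}Du_j-Du_j$ tends to zero in $L^1_{loc}$. Indeed, it tends to zero uniformly where $|Du_j|$ is below a given bound, and it is at most $2|Du_j|^{5/4}$ where $|Du_j|\ge1$.

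So $u$ is a Newtonian Stokes flow with zero net force. The term of order $|x|^{-1}$ in its representation by the fundamental solution is therefore absent [G, V.3], and $|u|\le C|x|^{-2}$ for $|x|\ge4$. By (\ref{cacc}), the function $\Lambda(R)=\limsup E_j(R)\le1$ satisfies
$$\Lambda(2R)\le C\Lambda(R)^{1/2}R^{-3/2}.$$
Hence $\Lambda(R)\le C_0R^{-3}$ for $R=4,8,16,\dots$, with $C_0$ independent of the sequence. Let $\Theta$ be one of these radii with $\Theta>C_0$. If no $\delta_0$ worked for this $\Theta$, we could choose the sequence with $E_j(\Theta)>\Theta^{-2}$, a contradiction.
\end{proof}

Suppose now that a stroke $(u,U)$ of $K$ has efficiency $e_\sigma$. By Theorem~\ref{main}(i) such a stroke exists whenever $\ov e(K)=e_\sigma$. Both inequalities in (\ref{chain}) are then equalities. The first says that $v=\ov u\ne0$ is the towing flow, so
\begin{equation}\label{tow}
\int\phi(Dv):D\psi=0\quad\text{for all }\psi\in V_0 .
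\end{equation}
The second gives, for a.e.\ $t$, a set $S_t\subset\Omega$ such that $m\,Du(t)=a\,Dv$ on $S_t$ and $m\,Du(t)=-b\,Dv$ elsewhere. Testing the free flow $u(t)$ with $v$ and using (\ref{pm}), we get
\begin{equation}\label{mass}
\int_{S_t}|Dv|^\sigma=p\,\E(v).
\end{equation}
Let $w_t=(m\,u(t)+b\,v)/(a+b)$. Then
$$Dw_t=1_{S_t}Dv,\qquad\int_0^1w_t\,dt=p\,v .$$
The stress $\phi(Dw_t)=1_{S_t}\phi(Dv)$ is a linear combination of $\phi(Du(t))$ and $\phi(Dv)$. Hence
\begin{equation}\label{split}
\int_{S_t}\phi(Dv):D\psi=0\quad\text{for all }\psi\in V_0 .
\end{equation}

\medskip\noindent
{\bf (c)} By (\ref{split}), $w_t$ solves (\ref{stokes}). By (\ref{mass}) and $0<p<1$, it is nonzero, and its strain vanishes on a set of positive measure.

\medskip\noindent
{\bf (a)} Let $\psi$ be a test field equal to $U$ on $B$, and let $\psi_R=\psi(\cdot/R)$. For large $R$ we have $v-\psi_R\in V_0$. By (\ref{tow}),
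$$\E(v)=\int\phi(Dv):D\psi_R\le CR^{(3-\sigma)/\sigma}\Big(\int_{|x|>R}|Dv|^\sigma\Big)^{1/\sigma'} .$$
Since $|m\,Du(t)|\ge\min(a,b)|Dv|$, the free flow $u(t)$ satisfies
$$\int_{|x|>R}|Du(t)|^\sigma\ge cR^{-(3-\sigma)/(\sigma-1)}$$
for some $c>0$. For $\sigma>5/3$ we have $(3-\sigma)/(\sigma-1)<2$. If $|\sigma-2|<\delta_0$ this contradicts Lemma~\ref{decay}.

\medskip\noindent
{\bf (b)} Suppose that a finite combination $w=\sum c_iw_{t_i}$ lies in $V_0$, and let $f=\sum c_i1_{S_{t_i}}$. By (\ref{split}),
$$0=\int f\,\phi(Dv):Dw=\int f^2|Dv|^\sigma ,$$
so $w=0$. If the stroke has finitely many degrees of freedom, the span of the $w_t$ therefore embeds in the finite dimensional space $(H+V)/V_0$. This span is then closed, so it contains the mean $pv$. Thus $1=\sum c_i1_{S_{t_i}}$ a.e.\ on $\{Dv\ne0\}$, for finitely many times $t_i$. This is a finite linear system for the $c_i$ with integer coefficients, so it also has a rational solution. Multiply by $|Dv|^\sigma$ and integrate. By (\ref{mass}) we get $1=p\sum c_i$, so $p$ is rational.

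Finally, let $n=\sigma-1$ and $a/b=\exp(2x)$. Then $x\ne0$ is a maximum point in (\ref{esigma}), and differentiation gives $\cosh nx=n\cosh x$. Put $y=nx$, so that $p=1/(1+\exp(2y))$. Only countably many $y$ give a rational $p$. For each such $y\ne0$, the equation $n\cosh(y/n)=\cosh y$ has at most two solutions $n>0$, since its left side is strictly convex in $n$. So $p$ is rational for only countably many $\sigma$. \qed

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[ADL]} Alouges, F., DeSimone, A. and Lefebvre, A.: {\it Optimal strokes for low Reynolds number swimmers: an example}, J. Nonlinear Sci. {\bf 18}, 277--302, 2008.
\item{[AGK]} Avron, J.E., Gat, O. and Kenneth, O.: {\it Optimal swimming at low Reynolds numbers}, Phys. Rev. Lett. {\bf 93}, 186001, 2004.
\item{[BDVZ]} Bonnet, M., Das, K., Veerapaneni, S. and Zhu, H.: {\it Slip optimization on arbitrary 3D microswimmers: a reduced-dimension and boundary-integral framework}, arXiv:2604.07310, 2026.
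\item{[BT]} Bucur, D. and Trebeschi, P.: {\it Shape optimisation problems governed by nonlinear state equations}, Proc. Roy. Soc. Edinburgh A {\bf 128}, 945--963, 1998.
\item{[C]} Cox, D.C.: {\it A sharp inequality for the $p$-center of gravity of a random variable}, Proc. Amer. Math. Soc. {\bf 93}, 106--110, 1985.
\item{[G]} Galdi, G.P.: {\it An Introduction to the Mathematical Theory of the Navier--Stokes Equations. Steady-State Problems}, 2nd ed., Springer, 2011.
\item{[Ha]} Haj\l asz, P.: {\it Pointwise Hardy inequalities}, Proc. Amer. Math. Soc. {\bf 127}, 417--423, 1999.
\item{[He]} Heywood, J.G.: {\it On uniqueness questions in the theory of viscous flow}, Acta Math. {\bf 136}, 61--102, 1976.
\item{[L]} Lighthill, M.J.: {\it On the squirming motion of nearly spherical deformable bodies through liquids at very small Reynolds numbers}, Comm. Pure Appl. Math. {\bf 5}, 109--118, 1952.
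\item{[Le]} Lewis, J.L.: {\it Uniformly fat sets}, Trans. Amer. Math. Soc. {\bf 308}, 177--196, 1988.
\item{[LKGA]} Leshansky, A.M., Kenneth, O., Gat, O. and Avron, J.E.: {\it A frictionless microswimmer}, New J. Phys. {\bf 9}, 145, 2007.
\item{[M]} Mercuri, C.: {\it Unique continuation, nonexistence and bubbling for the critical $p$-Laplace equation in the plane}, arXiv:2609.34204, 2026.
\item{[NPP]} Nganguia, H., Pietrzyk, K. and Pak, O.S.: {\it Swimming efficiency in a shear-thinning fluid}, Phys. Rev. E {\bf 96}, 062606, 2017.
\item{[NVG]} Nasouri, B., Vilfan, A. and Golestanian, R.: {\it Minimum dissipation theorem for microswimmers}, Phys. Rev. Lett. {\bf 126}, 034503, 2021.
\item{[Q]} Qiu, T. et al.: {\it Swimming by reciprocal motion at low Reynolds number}, Nat. Commun. {\bf 5}, 5119, 2014.
\item{[R]} Riesz, M.: {\it Int\'egrales de Riemann--Liouville et potentiels}, Acta Sci. Math. (Szeged) {\bf 9}, 1--42, 1938.
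\item{[S]} \v Sver\'ak, V.: {\it On optimal shape design}, J. Math. Pures Appl. {\bf 72}, 537--551, 1993.
\item{[W]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv preprint, June 2005.
\item{[Wf]} Wolff, T.H.: {\it Gap series constructions for the $p$-Laplacian}, J. Anal. Math. {\bf 102}, 371--394, 2007.
\item{[Wi]} Widder, D.V.: {\it The Laplace Transform}, Princeton University Press, 1941.
\end{description}
\end{document}
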